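# Rate-cost tradeoffs for birth-death processes with controlled production and degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directed information rate needed to hold a birth-death process at an integer mean $N$ with variance at most $D=FN<N$, without a diffusion approximation. The controller sets the production rate and may raise the per-molecule degradation rate arbitrarily far above a basal value, taken to be 1. We prove that the minimum information rate is within absolute constant factors of $N\log(1+(1-F)^2/D)$. It is asymptotic to this expression when $F\to1$, when $F\to0$ with $D\to\infty$, and when $D\to0$. For production control alone, the corresponding law is $2N\log(1+(1-F)/(2D))$. Controlled degradation thus saves an unbounded factor in the first regime, nothing to leading order in the second, and a factor of two in the third. Over a Gaussian channel, or a Poisson channel with dark current, with feedback and small capacity $\mathbb C$, it lowers the Fano factor by at least a multiple of $\sqrt{\mathbb C}$. This answers a question of Nakahira, Xiao, Kostina and Doyle and disproves the bound they proposed.

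**Index Terms:** biomolecular control, rate-cost function, directed information, birth-death process.

## I. Introduction

A cell can oppose fluctuations in the number of molecules of a species by changing how fast it makes them or how fast it destroys them. Either action needs information about that number. Lestas, Vinnicombe and Paulsson [2] turned this observation into a limit for production control. Using a diffusion approximation and the causal rate-distortion function of Gorbunov and Pinsker [3], they found that a Fano factor $F$ requires $1/F-1$ nats per molecular lifetime.

Nakahira, Xiao, Kostina and Doyle [1] asked whether controlling the degradation rate can do better at the same channel capacity. Also within a diffusion approximation, they proposed an extension of the bound of [2], concluded that nothing is gained over a Gaussian channel, and left other channels open.

We determine the information cost for the discrete process itself, with and without degradation control. The answer holds up to absolute constants for all integer means and all variances below the Poisson level. It is sharp in the following three regimes, where rates are in nats per basal lifetime.

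| Regime | Production only | Production and degradation |
|---|---|---|
| Weak suppression, $F\to1$ | $1-F$ | $(1-F)^2$ |
| Strong suppression, $F\to0$ and $D\to\infty$ | $1/F$ | $1/F$ |
| Single-molecule precision, $D\to0$ | $2N\log(1/D)$ | $N\log(1/D)$ |

The second row shows that the limit of [2] survives, to leading order, however fast the controller degrades. At every fixed $F\in(0,1)$ and large $N$, however, degradation control beats that limit strictly.

The closest exact result is due to Ripsman, Kell and Hilfinger [4]; see also Anderson [5]. For stationary Markov networks with a constant degradation rate, they bound the information flow below by $1-F$. The functional $\Psi$ in Theorem 3 is implicit in their Appendix B, and our production-only converse follows their log-sum and flux-balance argument.

Leighton et al. [6] bound the information rate of additive control by the entropy production of the passive dynamics. They attain the bound by time reversal when those dynamics are state-independent, and our switching controllers use a related reversal of fluxes. In our problem the actuators are themselves random reactions. Their noise accounts for half of the cost in the second row of the table.

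Departures from diffusion predictions at low copy numbers are studied in [7], [8]. The rate-cost function is taken from [9], and its operational role for nonlinear discrete-time systems is established in [10]. Our starting inequality is a form of the comparison between information flow and transfer entropy [12]. The dissipation of relative entropy under thinning that it involves was computed by Yu [13].

Section II states the problem, and Section III presents the rate-cost laws. Section IV treats specific channels. The proofs are in the appendices.

*Notation.* Logarithms are natural, and $X^t=\{X(s)\}_{s\le t}$. The letter $C$ denotes absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The Poisson law with mean $N$ is $\Pi$. We write $[x]_\Lambda$ for $x$ clipped to $[-\Lambda,\Lambda]$.

A measure $\nu$ on $\mathbb Z_+$ has mass $|\nu|$ and shift $(S\nu)_n=\nu_{n-1}$, with $\nu_{-1}=0$. For a law $\pi$ with mean $m>0$, the law just after a death is $\hat\pi_n=(n+1)\pi_{n+1}/m$. If $m=0$, we set $\hat\pi=\pi$. Finally,
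$$
d(x,y)=x\log\frac xy-x+y,\qquad \mathsf K(\nu\|\rho)=\inf_{r>0}\sum_n d(\nu_n,r\rho_n).
$$
Thus $\mathsf K(\nu\|\rho)$ is $|\nu|$ times the relative entropy of the normalized measures. It is subadditive in $\nu$.

## II. Continuous-time control of a birth-death process

### A. Operational problem setup

A *policy* consists of a count $X(t)\in\mathbb Z_+$ with $\mathbb E[X(0)^2]<\infty$ and an observation process $Y$, both adapted to a common filtration. With respect to that filtration,
$$
X\to X+1\ \text{ at rate }\lambda(t),\qquad X\to X-1\ \text{ at rate }\mu(t)X(t-).
$$
The rates are predictable with respect to $\mathcal Y_t=\sigma(Y^t)$ and satisfy
$$
0\le\lambda(t)\le\kappa,\qquad 1\le\mu(t)\le\kappa, \tag{1}
$$
where $\kappa<\infty$ may depend on the policy. In particular, $\sup_t\mathbb E[X(t)^2]<\infty$. The process $Y$ is otherwise arbitrary, and $Y(0)$ may contain a random seed. A policy is *production-only* if $\mu\equiv1$.

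The floor on $\mu$ represents decay or dilution that the cell cannot switch off, and it fixes the unit of time. In [1], the mean lifetime is fixed instead. The counterexample in Section IV applies under both conventions.

Given a positive integer $N$ and $0<D<N$, the objective is
$$
\lim_{t\to\infty}\mathbb E[X(t)]=N,\qquad \limsup_{t\to\infty}\mathrm{Var}[X(t)]\le D. \tag{2}
$$
Throughout, $F=D/N$.

### B. Directed information

Following [1], [11], we set
$$
I(X^T\to Y^T)=\limsup_{k\to\infty}\sum_{i=1}^{2^k}I(X^{t_i};Y^{t_i}\mid Y^{t_{i-1}}),\qquad t_i=iT2^{-k}. \tag{3}
$$
The *information rate* of a policy is $\limsup_{T\to\infty}I(X^T\to Y^T)/T$.

### C. Rate-cost functions

**Definition 1.** The rate-cost function $\mathbb R=\mathbb R(N,D)$ is the infimum of the information rates of policies satisfying (2). The same infimum over production-only policies is $\mathbb R_{\rm p}=\mathbb R_{\rm p}(N,D)$.

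Both functions are nonincreasing in $D$, and $\mathbb R\le\mathbb R_{\rm p}$.

## III. Main results

**Theorem 1.** *For all positive integers $N$ and all $0<D<N$,*
$$
\mathbb R\asymp N\log\Big(1+\frac{(1-F)^2}{D}\Big),\qquad
\mathbb R_{\rm p}\asymp 2N\log\Big(1+\frac{1-F}{2D}\Big). \tag{4}
$$
*Moreover, the following hold along any sequence of pairs $(N,D)$.*

*(a) If $F\to1$, then $\mathbb R\sim(1-F)^2$ and $\mathbb R_{\rm p}\sim1-F$.*

*(b) If $F\to0$ and $D\to\infty$, then $\mathbb R\sim\mathbb R_{\rm p}\sim1/F$.*

*(c) If $D\le1/2$, then $|\mathbb R-N\log(1/D)|\le CN$ and $|\mathbb R_{\rm p}-2N\log(1/D)|\le CN$.*

*(d) If $F\to F_0\in(0,1)$ and $N\to\infty$, then*
$$
\frac{(1-F_0)^2}{F_0}\le\liminf\mathbb R\le\limsup\mathbb R<\lim\mathbb R_{\rm p}=\frac{1-F_0}{F_0}.
$$

*Proof.* See Appendix E. The lower bounds rest on Theorems 2 and 3 below. The upper bounds use controllers that switch among at most three modes. ∎

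The gains in (a) and (d) come from *flushing*. When the count is likely to be far from $N$ in either direction, the controller raises both rates and replaces the pool by a fresh Poisson sample. A signal of amplitude $s$ about $(X-N)^2$ costs order $s^2$ nats and lowers the Fano factor by order $s$.

The gain in (c) has a different cause. Reporting a death promptly costs about $\log(1/D)$ nats, and stopping production after exactly one birth costs as much again. A controller that can remove an overshoot avoids the second charge.

**Theorem 2 (converse for arbitrary degradation control).** *Let $\epsilon=(1-F)/D$. Then*
$$
\mathbb R\ge\frac{(1-F)^2}{F}\big(1-C\epsilon^{1/3}\big). \tag{5}
$$
*If $D<1$, then also $\mathbb R\ge N(1-D)\log(1/D)-N-1$.*

*Proof.* Births and deaths both push the controller's conditional law of $X$ toward the Poisson family, and information must undo this. The basal deaths give half of (5). The difficulty is that the controller might schedule its births while the conditional law is nearly Poisson, when they cost nothing. We construct a convex potential which shows that this does not pay when $\epsilon$ is small. See Appendices A and B. ∎

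For production control, a convex program gives the rate-cost function to within one nat per lifetime. Let
$$
\Psi(p)=\sum_{n\ge1}np_n\log\frac{n\,p_n^2}{(n+1)\,p_{n-1}p_{n+1}},
$$
and let $\Psi^*$ be its infimum over laws $p$ with mean $N$ and variance at most $D$.

**Theorem 3.** $\ 1-F\le\Psi^*\le\mathbb R_{\rm p}\le\Psi^*+F$.

*Proof.* See Appendix D. The upper bound uses an on-off promoter. ∎

## IV. Biomolecular control over noisy channels

The bound proposed in [1, Eq. (22)] for the stationary Fano factor is
$$
F_X\ge\frac1{\ell_X\mathbb C+\gamma_X},\qquad
\ell_X=\frac{\mathbb E[X]}{\mathbb E[\lambda]},\qquad
\gamma_X=\frac{\mathbb E[\mu]\,\mathbb E[X]}{\mathbb E[\mu X]}. \tag{6}
$$
We test it on two channels. As in [1], the input $V$ may depend on $X$ and on past outputs.

- The Gaussian channel $dY=V\,dt+dB$, with $B$ a Wiener process and $|V|\le s$, has capacity $\mathbb C=s^2/2$.
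- The Poisson channel whose output has intensity $V\in[r(1-s),r(1+s)]$, with $r>0$ fixed, has capacity $\mathbb C\le rs^2$.

**Theorem 4.** *Fix $N$, $\mu_{\max}>1$, and one of these channels. There is $c>0$ such that, for all sufficiently small $s$, some stationary policy with $1\le\mu\le\mu_{\max}$ has*
$$
\mathbb E[X]=N,\qquad\gamma_X=1,\qquad F_X\le1-c\sqrt{\mathbb C}.
$$
*Its lifetime $\ell_X\le1$ does not depend on $s$. The same holds in the Langevin model of [1].*

*Proof.* See Appendix F. ∎

By Theorem 3, production control at information rate at most $\mathbb C$ has $F_X\ge1-\mathbb C$. Hence an arbitrarily small range of degradation rates beats it once the channel is weak enough.

Inequality (6) would also give $F_X\ge1-\mathbb C$ for the policy of Theorem 4. Therefore (6) and [1, Prop. 3] fail in their own model. The recursion in [1, Eq. (51)] replaces the conditional variance by a deterministic number, whereas our controller correlates it with $\mu$.

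The mechanism suggested in [1] was to raise $\gamma_X$. By the Cauchy-Schwarz inequality, $1\le\mu\le\mu_{\max}$ implies $|1/\gamma_X-1|\le\sqrt{\mu_{\max}F_X/N}$. So with bounded rates, $\gamma_X$ can hardly move at large copy numbers.

Degradation control does not remove the quartic-root law of [2].

**Corollary 1.** *Suppose that the controller observes only a counting process of intensity $\alpha X$ and satisfies (2). Then, as $D\to\infty$,*
$$
F\ge\frac{1-o(1)}{1+\sqrt\alpha},
$$
*uniformly over all production and degradation policies obeying (1).*

*Proof.* Since $d(\alpha X,\alpha N)\le\alpha(X-N)^2/N$, Lemma 5 in Appendix C bounds the information rate by $\alpha F$. Apply (5) and note that $\epsilon\le1/D$. ∎

## V. Conclusion

We have found the rate-cost function of a birth-death process with basal decay up to absolute constants, and sharply in three regimes. Controlled degradation changes the scaling law for weak suppression, halves the cost of single-molecule precision, and leaves the leading cost of strong suppression unchanged.

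We have not determined the limit of $\mathbb R$ in Theorem 1(d), or its sharp constant when $D$ is of order one. The controllers behind Theorem 1 use large reaction rates, and the optimal constants under a prescribed cap on those rates remain open.

## Appendix A. Information and the conditional law

Fix a policy with information rate $r<\infty$. Let $\pi=\pi_t$ be the law of $X(t)$ given $\mathcal Y_{t-}$, with mean $m$ and variance $v$. Write $\langle f\rangle_T=T^{-1}\mathbb E\int_0^Tf\,dt$ and
$$
\mathcal L_{\lambda,\mu}g(n)=\lambda\,(g(n+1)-g(n))+\mu n\,(g(n-1)-g(n)).
$$
For a finite measure $\nu$ with finite first moment, define
$$
\mathcal A(\nu)=\sum_n\nu_n\log\frac{N\nu_n}{(n+1)\nu_{n+1}},\qquad
\mathcal B(\nu)=\sum_n(n+1)\nu_{n+1}\log\frac{(n+1)\nu_{n+1}}{N\nu_n}.
$$
For the partition in (3), let $\rho^i$ be the law of $X(t_i)$ given $\mathcal Y_{t_i}$.

**Lemma 1.** $\limsup_T\langle\lambda\mathcal A(\pi)+\mu\mathcal B(\pi)\rangle_T\le r$.

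*Proof.* Define $\varphi$ by $\varphi(1)=0$ and $\varphi'(x)=[\log x]_\Lambda$. Set
$$
H(\rho)=\sum_n\Pi_n\varphi(\rho_n/\Pi_n),\qquad g_n(\rho)=[\log(\rho_n/\Pi_n)]_\Lambda .
$$
Then $0\le H(\rho)\le\mathsf K(\rho\|\Pi)$. For $t\in(t_{i-1},t_i]$, let $\rho_t$ be the law of $X(t)$ given $\mathcal Y_{t_{i-1}}$. The $i$th term of (3) is at least
$$
I(X(t_i);Y^{t_i}\mid Y^{t_{i-1}})=\mathbb E\big[\mathsf K(\rho^i\|\Pi)-\mathsf K(\rho_{t_i}\|\Pi)\big]\ge\mathbb E\big[H(\rho^i)-H(\rho_{t_i})\big].
$$
The last step is Jensen's inequality for the convex function $d(x,1)-\varphi(x)$.

The law $\rho_t$ starts from $\rho^{i-1}$. Its net flux from $n$ to $n+1$ is $\mathbb E[\lambda\pi_n-\mu(n+1)\pi_{n+1}\mid\mathcal Y_{t_{i-1}}]$. Differentiating $H(\rho_t)$ and summing over $i$ shows that the sum in (3) is at least
$$
\mathbb E\int_0^T\sum_n\big(\lambda\pi_n-\mu(n+1)\pi_{n+1}\big)\big(g_n(\rho_t)-g_{n+1}(\rho_t)\big)\,dt-\mathbb E\log\frac1{\Pi_{X(0)}}.
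$$
The last term is finite and independent of $T$.

As $k\to\infty$, martingale convergence gives $\rho_t\to\pi_t$. By dominated convergence we may replace $\rho_t$ by $\pi_t$.

Now let $\Lambda\to\infty$. Unless $\pi_n=\pi_{n+1}=0$, the difference $g_n-g_{n+1}$ lies between 0 and its limit $\log\frac{N\pi_n}{(n+1)\pi_{n+1}}$. Hence the birth and death terms are bounded below by $-\kappa(n+1)\pi_{n+1}/N$ and $-\kappa N\pi_n$, respectively. Apply Fatou's lemma and divide by $T$. ∎

**Lemma 2.** *Let $g_\theta$ be polynomials of degree at most two whose coefficients are continuous in $\theta$ on a compact interval. Let $G(\pi)=\max_\theta\pi(g_\theta)$, where $\pi(g)=\sum_n\pi_ng(n)$. Let $\dot G$ be the minimum of $\pi(\mathcal L_{\lambda,\mu}g_\theta)$ over the maximizers $\theta$. Then $\limsup_T\langle\dot G\rangle_T\le0$.*

*Proof.* Choose a measurable maximizer $\theta_i$ for $\rho^{i-1}$. Dynkin's formula gives
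$$
\mathbb E[G(\rho^i)-G(\rho^{i-1})]\ge\mathbb E\big[g_{\theta_i}(X(t_i))-g_{\theta_i}(X(t_{i-1}))\big]=\mathbb E\int_{t_{i-1}}^{t_i}\pi_t(\mathcal L_{\lambda,\mu}g_{\theta_i})\,dt.
$$
The left sides telescope to a quantity bounded uniformly in $T$ and $k$.

For $t\in(t_{i-1},t_i]$, the first two moments of $\rho^{i-1}$ converge in $L^1$ to those of $\pi_t$ as $k\to\infty$. Along a subsequence they converge $dt\times d\mathbb P$-almost everywhere. Every limit point of $\theta_i$ is then a maximizer for $\pi_t$. The integrands are dominated by a multiple of $1+m^2+v$, so Fatou's lemma completes the proof. ∎

**Lemma 3.** $\limsup_T\langle\lambda\mathsf K(\pi\|\hat\pi)+\mu m\mathsf K(\hat\pi\|\pi)\rangle_T\le r$.

*Proof.* In Lemma 2, take $g_\theta(n)=n\log(\theta/N)-\theta$ with $\theta\in[\delta,\kappa]$. The maximizer is the point of that interval nearest to $m$. For $m>0$,
$$
\lambda\mathcal A+\mu\mathcal B+\dot G=\lambda\mathsf K(\pi\|\hat\pi)+\mu m\mathsf K(\hat\pi\|\pi)+(\lambda-\mu m)\log\frac\theta m.
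$$
The last term is nonnegative if $m\ge\delta$, and it is at least $-\kappa\delta$ otherwise. For $m=0$, the left side is 0 or $+\infty$, while the quantity to be bounded is 0. Apply Lemmas 1 and 2 and let $\delta\to0$. ∎

**Lemma 4.** *Let $\pi$ have mean $m>0$ and variance $v<\infty$. For $0<t\le1/8$,*
$$
J(\pi):=\min\{\mathsf K(\pi\|\hat\pi),\mathsf K(\hat\pi\|\pi)\}\ge t\Big(1-\frac vm\Big)-\frac{t^2v}2\big(1+Ct^{1/3}\big).
$$

*Proof.* For every real $s$,
$$
d(x,y)\ge sx-(e^s-1)y. \tag{7}
$$
Let $|\tau|<1$. Apply (7) to $d(x,y)$ with $s=\tau$, and to $d(y,x)$ with $s=\log(1-\tau)$. This gives
$$
\min\{d(x,y),d(y,x)\}\ge\tau(x-y)-\frac{y\tau^2}{2(1-|\tau|)}. \tag{8}
$$
Put $\Lambda=t^{-2/3}$, $f(n)=[n-m]_\Lambda$ and $\tau_n=-tf(n)$. For $X\sim\pi$,
$$
\sum_n\tau_n(\hat\pi_n-\pi_n)=t\,\mathbb E\Big[f(X)-f(X-1)-\frac{X-m}mf(X-1)\Big]\ge t\Big(1-\frac v{(\Lambda-1)^2}-\frac vm\Big).
$$
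Here we used Chebyshev's inequality and the pointwise bound $(X-m)f(X-1)\le(X-m)(X-m-1)$. Also $|\tau_n|\le t^{1/3}$ and $\sum_n\pi_n\tau_n^2\le t^2v$. Sum (8) with $(x,y,\tau)=(\hat\pi_n,\pi_n,\tau_n)$. ∎

## Appendix B. Proof of Theorem 2

### A. Normalization

In proving (5), we may assume that $\eta=\epsilon^{1/3}$ is smaller than a suitable absolute constant. Define
$$
\zeta=1+\frac{\epsilon N}2=\frac{N+D}{2D},\qquad\sigma^2=\frac{N-D}\zeta\le2\epsilon D^2,
$$
$$
u=\frac{m-\zeta v}{N-D},\qquad y=\frac{m-N}\sigma,\qquad x=\frac mN,\qquad j=\frac{J(\pi)}{\epsilon^2D}.
$$
We have $\mathbb E[u-y^2]=(\mathbb E[X]-\zeta\mathbb E[(X-N)^2])/(N-D)$. Hence (2) implies
$$
\liminf_T\langle u-y^2\rangle_T\ge\tfrac12. \tag{9}
$$
We shall construct a potential $G$ as in Lemma 2 such that, for all $\pi$, all $\lambda\ge0$ and all $\mu\ge1$,
$$
(1+C\eta)(\lambda+\mu m)j+\sigma\dot G\ge2N(u-y^2)-C\eta N. \tag{10}
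$$
Averaging (10) and using (9) with Lemmas 2 and 3 gives $(1+C\eta)\,r\ge N\epsilon^2D\,(1-C\eta)$. Since $N\epsilon^2D=(1-F)^2/F$, this is (5).

For fixed $k>0$, apply Lemma 4 with $t=k\epsilon$ and substitute $v=(m-\epsilon NDu)/\zeta$. With $k'=k(1+Ct^{1/3})$ and $u\ge0$, we obtain
$$
j\ge\frac{k(1-k'x)}{1+F}+ku\,\frac{1/x+k'(\zeta-1)}\zeta\ge\frac{k(1-k'x)}{1+F}+ku\min\{1/x,k\}. \tag{11}
$$
Suppose also that $1/3\le x\le3$. The choices $k=1/4$ and $k=33$ then give, for an absolute constant $u_0$,
$$
j\ge\frac{1+u}{40},\qquad\text{and}\qquad j\ge10u\ \text{ if }u\ge u_0. \tag{12}
$$

### B. The potential

Fix a compactly supported $C^1$ function $\omega_0\ge0$ with $|\omega_0'|\le1$ and $\omega_0(s)=1-s$ for $|s|\le1/2$. Let $W=\eta^{-1/2}$, $\omega(\theta)=W\omega_0(\theta/W)$, and
$$
g_\theta(n)=\omega(\theta)\,\frac{n-\zeta(n-N-\sigma\theta)^2}{N-D}.
$$
The parameter $\theta$ ranges over a compact interval containing the support of $\omega$ in its interior. We have
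$$
\pi(g_\theta)=\omega(\theta)\,\xi,\qquad\xi=u-(y-\theta)^2,
$$
and $G\ge0$. Let $\theta$ be any maximizer.

If $\omega(\theta)=0$, then $g_\theta=0$ and $G=0$. Comparing with the parameter value 0 shows that $u\le y^2$, so (10) holds for this maximizer.

Assume from now on that $\omega(\theta)>0$. Then $0\le\xi\le u$, and maximality gives
$$
\omega'\xi+2\omega\,(y-\theta)=0. \tag{13}
$$
Both $\sigma\omega$ and $\sigma|\theta|$ are at most $C\sigma W\le C\eta D$. From $\xi\ge0$ we get $(m-N-\sigma\theta)^2\le m$. Hence $|x-1|\le\sqrt x+C\eta$, so $1/3\le x\le3$ and (12) applies.

If $u<u_0$, then $|y|\le CW$, and so $|x-1|\le C\eta$. Inequality (11) with $k=1$ then gives $j\ge u-C\eta$. Together with (12), this shows that in all cases
$$
j^*:=\max\{j,u\}\le(1+C\eta)j.
$$

A direct computation, followed by (13) and (12), gives
$$
\begin{aligned}
\sigma\,\pi(\mathcal L_{\lambda,\mu}g_\theta)&=-2\omega\,(y-\theta)(\lambda-\mu m)-\sigma\omega\Big(\frac{\lambda+\mu m}{2D}+2\mu u\Big)\\
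&\ge\omega'\xi\,(\lambda-\mu m)-C\eta\,(\lambda+\mu m)j.
\end{aligned}
$$
With a large enough constant, the left side of (10) for this maximizer is therefore at least
$$
\lambda(j^*+\omega'\xi)+\mu m(j^*-\omega'\xi)\ge m(j^*-\omega'\xi)\ge0. \tag{14}
$$
Both brackets are nonnegative because $|\omega'\xi|\le u\le j^*$. This is why no upper bound on $\lambda$ or $\mu$ enters.

Three cases remain.

- If $u\le y^2$, then (14) implies (10).
- If $u\ge u_0$, then $m(j^*-\omega'\xi)\ge(N/3)\,9u$, which implies (10).
- If $y^2<u<u_0$, then $|\theta|\le2\sqrt{u_0}\le W/2$. Thus $\omega'=-1$ and $\omega\ge W/2$. By (13), $|y-\theta|\le u_0/W$, so $\xi\ge u-C\eta$. Hence $m(j^*-\omega'\xi)\ge2Nu-C\eta N$.

This proves (10), and with it (5).

### C. Small variance

Keep one term of the relative entropy and use (7) with $s=\log(1/D)$:
$$
m\mathsf K(\hat\pi\|\pi)\ge d(N\pi_N,m\pi_{N-1})\ge N\pi_N\log\frac1D-\frac{N\pi_{N-1}+|m-N|}D.
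$$
Since $X-N$ is an integer, the expectations of $1-\pi_N$, $\pi_{N-1}$ and $|m-N|$ are each at most $\mathbb E[(X-N)^2]$. Lemma 3 gives the second assertion. ∎

## Appendix C. Switching controllers

**Lemma 5.** *Suppose that $Y$ is a nonexplosive jump process on a countable set. Suppose that it jumps from $i$ to $j$ at rate $k_{ij}(X)$ and never jumps together with $X$. For any constants $r_{ij}\ge0$ with bounded row sums,*
$$
I(X^T\to Y^T)\le\mathbb E\int_0^T\sum_jd\big(k_{Y(t)j}(X(t)),\,r_{Y(t)j}\big)\,dt.
$$

*Proof.* Mutual information is at most the relative entropy of the joint law with respect to any product law. Consider an interval $(t',t'']$ of the partition in (3), and condition on $\mathcal Y_{t'}$. Choose the product law under which $Y$ jumps at the rates $r_{ij}$, while $X$ has its true conditional law up to time $t'$ and then evolves with rates
$$
\lambda^\circ=\mathbb E[\lambda\mid\mathcal Y_{t'}]+\delta,\qquad\mu^\circ=\mathbb E[\mu\mid\mathcal Y_{t'}].
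$$
By the likelihood formula for point processes [14, Ch. VI], relative entropy is the expected time integral of $d(\text{true rate},\text{reference rate})$, summed over jump types. This yields the stated integrand plus $d(\lambda,\lambda^\circ)+X\,d(\mu,\mu^\circ)$.

As the partition is refined, these extra terms converge to $d(\lambda,\lambda+\delta)\le\delta$, and they are dominated by a multiple of $1+X$. Let $\delta\to0$. ∎

A *design* consists of finitely many modes $i=0,1,\dots$ with rate pairs $(\lambda_i,\mu_i)$, strictly positive measures $\rho_i$ with finite second moments, and finite measures $\Phi_{ij}$ such that
$$
\mathcal L_{\lambda_i,\mu_i}^*\rho_i+\sum_{j\ne i}(\Phi_{ji}-\Phi_{ij})=0\quad\text{for all }i. \tag{15}
$$
Here $\mathcal L^*$ is the forward operator. We require that $\mu_0=1$ and that $p=\rho_0$ is a probability law. If some $\mu_i=0$, we also require that $\lambda_0=0$ and that $\rho_i(n)/p_n$ and $\rho_i(n+1)/\rho_i(n)$ are bounded in $n$. The *cost* of the design is $\sum_{i\ne j}\mathsf K(\Phi_{ij}\|\rho_i)$.

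**Lemma 6.** *Every design yields a sequence of stationary policies whose first two moments tend to those of $p$ and whose information rates are asymptotically at most the cost. If $\mu_i=0$ for all $i\ge1$, these policies are production-only and $X$ has law exactly $p$.*

*Proof.* Let $Y$ be the current mode and let $K$ be large. Run each mode $i\ge1$ at rates $(K\lambda_i,K\mu_i)$ with weight $P_i=\rho_i/K$, and set $P_0=p$. This preserves (15).

For each mode with $\mu_i=0$, make three changes:

- Raise its degradation rate to 1.
- Subtract $P_i$ from $P_0$.
- Add $nP_i(n)$ to $\Phi_{0i}(n)$, and add $(n+1)P_i(n+1)$ to $\Phi_{i0}(n)$.

The added fluxes cancel the deaths moved from mode 0 to mode $i$, so balance still holds.

Switch modes at the rates $k_{ij}=\Phi_{ij}/P_i$. The chain $(X,Y)$ is nonexplosive because the birth rates are bounded. The normalized weights $P_i(n)$ solve its balance equations and therefore form a stationary law. The claims about the law of $X$ follow.

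Lemma 5, optimized over $r_{ij}$, bounds the information rate by $\sum\mathsf K(\Phi_{ij}\|P_i)$. We have $(1-O(1/K))\,p\le P_0\le p$. By subadditivity and the assumed ratio bounds, the three changes add only $O(1/K)$ to the cost. Let $K\to\infty$. ∎

**The promoter.** Take mode 0 with rates $(0,1)$ and mode 1 with rates $(1,0)$. For $0<a\le1$, set
$$
\rho_1=b,\qquad\Phi_{01}=b/a,\qquad\Phi_{10}=b/a+Sb-b.
$$
Equation (15) holds when $b_n=(n+1)p_{n+1}$. The cost is
$$
\Gamma_a(b,p)=\frac1a\Big[\mathsf K(b\|p)+\mathsf K\big(b+a(Sb-b)\,\|\,b\big)\Big]. \tag{16}
$$

**Removing errors in the moments.** Let $p$ be strictly positive with finite variance. Replace its far tail by a multiple of $\Pi$, normalize, and perturb three atoms. The promoters for the resulting laws have finite cost, and their first two moments fill a neighborhood of those of $p$. Fix three of the corresponding policies whose moments surround those of $p$.

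A random choice among policies at time zero, recorded in $Y(0)$, averages their moments and costs at most their average information rate. Mixing in the three fixed policies thus removes a vanishing error in the moments at a vanishing cost.

Consequently, if $p$ has mean $N$ and variance at most $D$, the cost of any design bounds $\mathbb R$, and the cost of a promoter bounds $\mathbb R_{\rm p}$.

## Appendix D. Proof of Theorem 3

Let $p$ have mean $N$ and variance $v\le D$, and put $q=\hat p$. Using $N(Sq)_n=np_n$ and $\sum_n nq_n=N-1+v/N$, we obtain
$$
\Psi(p)=\mathcal A(Nq)+\mathcal B(p)=1-\frac vN+N\mathsf K(q\|p)+\sum_nn\,d(p_n,q_n), \tag{17}
$$
$$
\Psi(p)=\Gamma_1(Nq,p)-\sum_nnp_n\log\frac nN. \tag{18}
$$
Equation (17) gives $\Psi^*\ge1-F$.

*Converse.* For a production-only policy satisfying (2), let $p^T=\langle\pi\rangle_T$ and $b^T=\langle\lambda\pi\rangle_T\le\kappa p^T$. The log-sum inequality gives
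$$
\langle\lambda\mathcal A+\mathcal B\rangle_T\ge\mathcal A(b^T)+\mathcal B(p^T).
$$
Flux balance gives $|b^T_n-(n+1)p^T_{n+1}|\le1/T$.

Second moments are bounded. Along a subsequence, therefore, $p^T\to p$ and $b^T\to N\hat p$, with convergence of masses and first moments, and $p$ has mean $N$ and variance at most $D$. Each of $\mathcal A$ and $\mathcal B$ is a sum of nonnegative terms $d(\cdot,\cdot)$ plus a linear combination of the mass and the first moment. Fatou's lemma and Lemma 1 give $r\ge\Psi(p)$.

*Achievability.* If $\Psi(p)<\infty$, then $p$ is strictly positive. Replace $p_n$ by $p_k\Pi_n/\Pi_k$ for $n>k$, and normalize. The new law admits a promoter.

Before normalization, the terms with $n<k$ in $\sum_n d(b_n,Np_n)$ and $\sum_n d(b_{n-1},b_n)$ are unchanged. The remaining terms and the second moment of the new tail are $O(k^2p_k)$, which tends to zero. Letting $k\to\infty$ and removing the moment errors gives $\mathbb R_{\rm p}\le\Gamma_1(Nq,p)$. Finally, the last sum in (18) is at most $v/N\le F$. ∎

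## Appendix E. Proof of Theorem 1

### A. Weak suppression

If $F\to1$, then $\epsilon\to0$. Theorems 2 and 3 give the lower bounds in (a).

For the upper bounds, let $\mathcal L=\mathcal L_{N,1}$, so that $\mathcal L^*(\Pi f)=\Pi\,\mathcal Lf$. Work in $L^2(\Pi)$, and put $z=(n-N)/\sqrt N$. The Charlier polynomial $h_2=z^2-1-z/\sqrt N$ satisfies
$$
h_2\perp1,z,\qquad\|h_2\|^2=2,\qquad\mathcal Lh_2=-2h_2.
$$
Take a smooth compactly supported $\chi$ equal to 1 near 0. Set $h=\chi(z/M)(h_2-c_0-c_1z)$, with $c_0,c_1$ chosen so that $h\perp1,z$.

All moments of $z$ are bounded uniformly in $N$. For a smooth function $f$ of $z$, we also have $|\mathcal Lf|\le\sup|f''|+|z|\sup|f'|$, with suprema over $[z-1,z+1]$. Two facts follow, both uniformly in $N$:

- As $M\to\infty$, we have $c_0,c_1\to0$ and $\|h-h_2\|+\|\mathcal L(h-h_2)\|\to0$.
- For fixed $M$, the functions $h$, $\mathcal Lh$ and $\sqrt N\,(h(n+1)-h(n))$ are bounded.

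Let $s=(1-F)/(h,h_2)$ and $p=\Pi(1-sh)$. This law has mean $N$ and variance $D$.

For joint control, use two modes, both with rates $(N,1)$, and set
$$
\rho_1=\Pi(A+sh),\qquad\Phi_{01}=2\Pi,\qquad\Phi_{10}=\Pi(2+s\mathcal Lh).
$$
These satisfy (15). As $A\to\infty$, the cost tends to
$$
2\mathsf K(\Pi\|p)+2\mathsf K\big(\Pi(1+s\mathcal Lh/2)\,\|\,\Pi\big)=s^2\big(\|h\|^2+\tfrac14\|\mathcal Lh\|^2\big)+O_M(s^3).
$$
Let $F\to1$ and then $M\to\infty$. The ratio of this cost to $(1-F)^2$ tends to 1.

For production control, use the promoter with $b=Nq$, where $q_n=\hat p_n=\Pi_n(1-sh(n+1))$. We have $Sq/q-1=(z+O_M(s))/\sqrt N$ and $N\|h(\cdot+1)-h\|^2=-(h,\mathcal Lh)$. Expanding (16) gives
$$
\Gamma_a=\frac{-s^2(h,\mathcal Lh)+a^2}{2a}\,\big(1+O_M(s+a)\big).
$$
With $a=1-F$, the ratio to $1-F$ tends to 1 in the same double limit. This proves (a).

### B. Large variance

Let $D\to\infty$ and $F\to F_0\in[0,1)$. Then $\epsilon\to0$, and $\epsilon N$ is bounded away from zero. Theorem 2 gives the lower bounds on $\mathbb R$ in (b) and (d).

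*Lower bound on $\mathbb R_{\rm p}$.* In (17), Lemma 4 with $t=\epsilon$ gives $\mathsf K(q\|p)\ge(\frac12-o(1))\epsilon^2D$.

For the last sum in (17), keep only the terms with $n\ge N-N^{0.9}$, and repeat the proof of Lemma 4. For the omitted $n$ we have $\tau_n\ge0$ and $q_n\le p_{n+1}$. By Chebyshev's inequality, their contribution to $\sum_n\tau_n(q_n-p_n)$ is at most $C\epsilon^{1/3}DN^{-1.8}=o(\epsilon^2D)$. The last sum in (17) is therefore at least $(\frac12-o(1))N\epsilon^2D$. Hence
$$
\mathbb R_{\rm p}\ge1-F+(1-o(1))\frac{(1-F)^2}F=(1-o(1))\frac{1-F}F.
$$

*Upper bound on $\mathbb R_{\rm p}$.* Take $p_n\propto\exp\big(-(n-\theta)^2/(2(D-1))\big)$ on $\mathbb Z_+$, with $\theta$ chosen to make the mean $N$. Poisson summation and the bound $N/\sqrt D\ge\sqrt D$ show that $\theta=N+o(1)$ and that the variance is $D-1+o(1)$.

Now put $z=(n-N)/\sqrt D$ and $b=N\hat p$. The explicit ratio $p_{n+1}/p_n$ gives
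$$
\sqrt D\Big(\frac{b_n}{Np_n}-1\Big)\to\psi(z):=-(1-F_0)z,\qquad\sqrt D\Big(\frac{b_{n-1}}{b_n}-1\Big)\to z. \tag{19}
$$
The convergence is locally uniform, and both expressions are bounded by $Ce^{C|z|}$. Also $d(1+x,1)\le x^2$, and $d(1+x,1)\sim x^2/2$ as $x\to0$. Dominated convergence yields
$$
F\,\Gamma_a(b,p)\to\frac1{2a}\int\psi^2\phi\,dz+\frac a2, \tag{20}
$$
where $\phi$ is the standard normal density. For $a=1-F_0$, the limit is $1-F_0$. This proves (b) and the limit of $\mathbb R_{\rm p}$ in (d).

*Strict improvement.* Suppose that $F_0>0$. Put $M=3/\sqrt{F_0}$ and fix $c>0$. Let $w$ and $w'$ be the uniform laws on the integers with $|z|\le M$ and $|z|\le1$, respectively. Let $\Omega_n=\sum_{k\le n}(w_k-w'_k)$. Both laws have mean $N$, so $\sum_n\Omega_n=0$.

In the promoter, replace $b$ by $N\hat p-c\Omega$, which is positive for large $D$. Add a mode 2 with rates $(N,1)$ and
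$$
\Phi_{02}=cw,\qquad\Phi_{20}=cw',\qquad\rho_2=A\Pi+\beta,
$$
where $\beta_0=0$ and $N\beta_n-(n+1)\beta_{n+1}=c\Omega_n$. The ratio $\beta/\Pi$ is eventually constant, so $\rho_2>0$ for large $A$. Since $\mathcal L_{N,1}^*\rho_2=c(w'-w)$, equation (15) holds in all three modes. Letting $A\to\infty$ gives
$$
\mathbb R\le\Gamma_a(b,p)+c\,\mathsf K(w\|p)+c\,\mathsf K(w'\|\Pi).
$$

The sequence $\Omega_n$ has a compactly supported limit $\Omega(z)$, and $\int z\,\Omega\,dz=-(M^2-1)/6$. Its increments are $O(D^{-1/2})$. Hence (19) and (20) remain valid with
$$
\psi=-(1-F_0)z-cF_0\,\Omega/\phi.
$$
By the local limit theorem,
$$
\mathsf K(w\|p)\to\log\frac{\sqrt{2\pi}}{2M}+\frac{M^2}6,\qquad\mathsf K(w'\|\Pi)\to\log\frac{\sqrt{2\pi/F_0}}2+\frac{F_0}6.
$$
Taking $a=1-F_0$ and adding the three terms, we obtain
$$
\limsup\mathbb R\le\frac{1-F_0}{F_0}+c\Big(\frac{1+F_0}6+\log\frac\pi6\Big)+\frac{c^2F_0}{2(1-F_0)}\int\frac{\Omega^2}\phi\,dz.
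$$
The coefficient of $c$ is less than $-0.3$. A small $c$ completes the proof of (d).

### C. Single-molecule precision

Let $D\le1/2$. Theorem 2 gives the lower bound on $\mathbb R$. In (17), we have $q_{N-1}=p_N\ge1-D$, $p_{N-1}\le D$ and $q_N\le2D$. By (7),
$$
\Psi(p)\ge N\,d(q_{N-1},p_{N-1})+N\,d(p_N,q_N)\ge2N(1-D)\log(1/D)-3N.
$$
This gives the lower bound on $\mathbb R_{\rm p}$.

For the upper bounds, start with the weights $2^{-|n-N|}\Pi_n/\Pi_N\le2^{-|n-N|}$. The weights at $N\pm1$ are at least $1/4$. Multiplying one of these two by a factor in $[1,9]$ and normalizing gives a law $\nu$ with mean $N$. It has three properties:

- Its variance is at most an absolute constant $C_0\ge1$.
- Its atoms at $N-1$ and $N$ are bounded below by an absolute constant.
- It satisfies $1/18\le\hat\nu/\nu\le18$.

Let $s=D/C_0$, and let $\delta_n$ be the point mass at $n$. Set
$$
p=(1-s)\delta_N+s\nu,\qquad q=\hat p=(1-s)\delta_{N-1}+s\hat\nu.
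$$
Since $(S\hat\nu)_n=n\nu_n/N$, both $\mathsf K(\hat\nu\|\nu)$ and $\mathsf K(S\hat\nu\|\hat\nu)$ are at most $C$. By convexity, so are $\mathsf K(q\|\nu)$ and $\mathsf K(Sq\|\hat\nu)$.

Since $p\ge s\nu$ and $q\ge s\hat\nu$, each of $\mathsf K(q\|p)$ and $\mathsf K(Sq\|q)$ is at most $\log(1/D)+C$. The promoter with $a=1$ gives the upper bound on $\mathbb R_{\rm p}$.

For joint control, add a mode 2 with rates $(0,1)$, and set
$$
\rho_1=N(q+\hat\nu),\qquad\rho_2=\nu,
$$
$$
\Phi_{01}=Nq,\qquad\Phi_{10}=NSq,\qquad\Phi_{21}=N\hat\nu,\qquad\Phi_{12}=NS\hat\nu.
$$
These satisfy (15). Now $\rho_1/|\rho_1|\ge\hat\nu/2$, so every flux except $\Phi_{01}$ costs at most $CN$. The total cost is at most $N\log(1/D)+CN$. This proves (c).

### D. The uniform estimate

Suppose that one of the ratios in (4) tends to 0 or $\infty$ along a sequence. Pass to a subsequence with $F\to F_0\in[0,1]$ and $D\to D_0\in[0,\infty]$. Parts (a) to (d) exclude the cases $F_0=1$, $D_0=0$ and $D_0=\infty$.

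In the remaining case, both expressions in (4) are of order $N$. Part (c) and monotonicity in $D$ show that $\mathbb R_{\rm p}/N$ is bounded above.

For a lower bound, choose $\epsilon_0>0$ so that the factor in parentheses in (5) is at least $1/2$ whenever $\epsilon\le\epsilon_0$. Let $\epsilon'=\min\{\epsilon,\epsilon_0\}$, and define $D'\ge D$ by $1/D'-1/N=\epsilon'$. Then
$$
\mathbb R(N,D)\ge\mathbb R(N,D')\ge N\epsilon'^2D'/2.
$$
Thus $\mathbb R/N$ is bounded away from zero along the subsequence, a contradiction. ∎

## Appendix F. Proof of Theorem 4

Let $Z=Y\bmod2\pi$ for the Gaussian channel, and $Z=Y\bmod2$ for the Poisson channel. A bar denotes the uniform average over the values of $Z$.

Choose a nonconstant function $\mu(z)\in[1,\mu_{\max}]$, smooth in the Gaussian case. The controller applies $\mu=\mu(Z)$ and $\lambda=N\mu(Z)$. Given $Z=z$, the generator of $X$ is then $\mu(z)\mathcal L$, where $\mathcal L=\mathcal L_{N,1}$. Put
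$$
g=1-\frac{\bar\mu\,(\mu-\bar\mu)}{\overline{(\mu-\bar\mu)^2}},\qquad\text{so that}\quad\bar g=1,\quad\overline{\mu g}=0.
$$
Fix a finitely supported $h$ that is orthogonal to $1$ and $n$ in $L^2(\Pi)$ and has $(h,(n-N)^2)>0$. We choose the channel input so that
$$
P(n,z)=\Pi_n\big(1-\delta h(n)g(z)\big) \tag{21}
$$
is the stationary density of $(X,Z)$ with respect to the uniform law of $z$.

For the Gaussian channel, take
$$
V(n,z)=-\delta\,\frac{\mathcal Lh(n)\int_0^z\mu g+\frac12h(n)g'(z)}{1-\delta h(n)g(z)}.
$$
This is periodic in $z$ because $\overline{\mu g}=0$. Substitution verifies the forward equation
$$
\mu\mathcal L^*P+\tfrac12\partial_z^2P-\partial_z(VP)=0.
$$

For the Poisson channel, take
$$
V(n,z)=\frac{r-\frac\delta2\,\mu(z)g(z)\,\mathcal Lh(n)}{1-\delta h(n)g(z)}.
$$
Since $(\mu g)(1-z)=-(\mu g)(z)$, we have
$$
\mu\mathcal L^*P+(VP)(n,1-z)-(VP)(n,z)=0.
$$

In both cases the martingale problem is well posed. For such a problem, a probability solution of the stationary forward equation is a stationary law [15, Thm. 4.9.17]. The input constraint holds with $\delta=c's$, for a constant $c'>0$ and all small $s$.

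Under (21), $Z$ is uniform and $\mathbb E[X\mid Z]=N$. Hence $\gamma_X=1$ and $\ell_X=1/\bar\mu$. The law of $X$ is $\Pi(1-\delta h)$, so
$$
F_X=1-\frac\delta N\,\big(h,(n-N)^2\big)\le1-c\sqrt{\mathbb C}.
$$

With $\lambda=N\mu$ and $\gamma_X=1$, the Langevin model [1, Eqs. (12), (19)] reads
$$
dX=\mu\,(N-X)\,dt+\sqrt{2N\mu}\,dW.
$$
Its generator is $\mu\mathcal L$ with $\mathcal Lh=Nh''+(N-x)h'$. This operator is reversible with respect to the normal law with mean $N$ and variance $N$. Replace $\Pi$ by that law and take $h$ smooth with compact support. The same formulas then prove the last assertion. ∎
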